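# Optimal Finite-Time Distributed Linear Averaging: A Sharp Semidefinite Approximation for Symmetric Weights and Partly Isotropic Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— The optimal finite-time distributed linear averaging (OFTDLA) problem asks for averaging weights on a connected graph with $q$ nodes that minimize a quadratic cost over $q$ steps. Suppose that the weights are symmetric, which is automatic on trees, and that either the cost matrices $Q,R$ or the second moment of the initial disagreement are isotropic. We show that one semidefinite program then yields weights whose cost is at most $\kappa=1.2984\ldots$ times the optimum, up to an arbitrarily small additive error. Unless P = NP, no polynomial-time algorithm achieves a smaller constant on this class, and neither assumption can be dropped. Without symmetry, approximation within any factor $2^{\mathrm{poly}(q)}$ is NP-hard. Without isotropy, the best factor under the condition $R\le cQ$ is asymptotically $(1+c)q$, even on paths.**

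## I. Introduction

In distributed averaging, the nodes of a network compute the mean of their initial values by repeatedly combining the values of their neighbors. With $q$ nodes, each node can recover the mean from its first $q$ iterates [2]. Hui [1] therefore proposed to choose the weights by minimizing a quadratic cost over this horizon. The main result of [1] (Theorem 5.2 with Proposition 5.1) is a reformulation of this OFTDLA problem, which is stated to be solvable by semidefinite programming (SDP). That reformulation does not preserve the optimal cost; see Remark 2.1. The infinite-horizon problem is studied in [3], and a related nonconvex design problem is treated heuristically in [4].

Several neighboring problems are known to be convex for symmetric weights. They include minimizing the asymptotic convergence factor [5], infinite-horizon mean-square costs [6], [7], and spectral measures of transient performance [8], [9]. These results do not cover a finite horizon together with a given initial state or a general cost matrix. Such a cost depends on eigenvectors and involves high matrix powers, which are not operator convex. NP-hardness is known for bounded and decentralized feedback design [10] and for output feedback stabilization [11], [12]. Those results concern feasibility, whereas every OFTDLA instance is feasible.

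In this paper, we give an SDP formulation with a cost guarantee and prove that the guarantee is best possible. We assume symmetric weights, and either isotropic cost matrices or an isotropic initial disagreement. This covers, for example, the unrestricted problem of [1] on any tree, with $Q=R=I$ and any initial state. The guaranteed factor is

$$\kappa\triangleq\max_{\mu>0}\frac{(1+\mu)(1-e^{-\mu})}{\mu}=1.2984\ldots, \tag{1}$$

and every smaller constant is NP-hard to achieve on the class as a whole. We also show that no constant factor is achievable when either assumption is removed, unless P = NP. In particular, the general problem then has no exact formulation that can be built and solved in polynomial time, even on paths. The constant (1) appears in the comparison of gradient flow with ridge regression by Ali, Kolter, and Tibshirani [13]. To our knowledge, its role as an approximation threshold for weight design is new.

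Section II states the problem. Section III develops the convex formulation, and Section IV proves that its guarantee is sharp. Section V treats the problem without isotropy and without symmetry. Section VI lists the cases that remain open.

## II. Problem Formulation: Feasible Weights and Approximation Ratios

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $e_i$ for a coordinate vector, and $\mathbf 1_T$ for the indicator vector of a set $T$. Inequalities between symmetric matrices refer to the semidefinite order. We set $\Pi\triangleq I-\mathbf 1\mathbf 1^{\mathrm T}/q$, where $\mathbf 1$ is the vector of ones.

Let $\mathcal G$ be a connected undirected graph on $q\ge2$ nodes. Let $\mathcal A$ be the set of real $q\times q$ matrices $W$ with $W\mathbf 1=\mathbf 1$, $\mathbf 1^{\mathrm T}W=\mathbf 1^{\mathrm T}$, and $W_{ij}=0$ for distinct nonadjacent $i,j$. For $W\in\mathcal A$ we always write $A\triangleq W-\mathbf 1\mathbf 1^{\mathrm T}/q$, so that $A=\Pi W=W\Pi$.

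Under $x(t+1)=Wx(t)$, the disagreement $\xi(t)=\Pi x(t)$ satisfies $\xi(t+1)=A\xi(t)$. The feasible set $\mathcal F$ consists of those $W\in\mathcal A$ for which $A^t\to0$. Its symmetric members form $\mathcal F_{\mathrm s}$.

Given $Q\ge0$, $R>0$, and $V=\mathbb E[\xi(0)\xi(0)^{\mathrm T}]$, the cost in [1, eq. (18)] has expectation

$$J(W)=\sum_{t=0}^{q-1}\|Q^{1/2}A^tV^{1/2}\|_{\mathrm F}^2+\sum_{t=1}^{q}\|R^{1/2}A^tV^{1/2}\|_{\mathrm F}^2. \tag{2}$$

Here $V$ may be any matrix with $V\ge0$ and $V\mathbf 1=0$. A given initial state corresponds to $V=\xi(0)\xi(0)^{\mathrm T}$. The *OFTDLA problem* is to minimize $J$ over $\mathcal F$, and the *symmetric problem* is to minimize it over $\mathcal F_{\mathrm s}$. We denote the infima by $J^*$ and $J^*_{\mathrm s}$. We also use the compact convex set

$$\mathcal K\triangleq\{W\in\mathcal A: W=W^{\mathrm T},\ -I\le A\le I\}.$$

*Lemma 2.1:* *i*) If $\mathcal G$ is a tree, then every $W\in\mathcal A$ is symmetric.

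*ii*) On every connected graph, $J_{\mathrm s}^*=\min_{\mathcal K}J$. Given rational data, a rational $W\in\mathcal K$, and a rational $\varepsilon>0$, one can compute in polynomial time a matrix $W'\in\mathcal F_{\mathrm s}$ with $J(W')\le J(W)+\varepsilon$.

*Proof:* *i*) Delete the edge $\{i,j\}$ and let $T$ be the component containing $i$. Then $0=\mathbf 1_T^{\mathrm T}W\mathbf 1-\mathbf 1^{\mathrm T}W\mathbf 1_T=W_{ij}-W_{ji}$.

*ii*) The nonzero eigenvalues of the unweighted Laplacian $L_{\mathcal G}$ lie in $[q^{-2},q]$. Hence $W_0\triangleq I-L_{\mathcal G}/q$ satisfies $\|W_0\Pi\|\le1-q^{-3}$, and $(1-\theta)W+\theta W_0\in\mathcal F_{\mathrm s}$ for $0<\theta\le1$. For contractions, $\|A^t-A'^t\|\le t\|A-A'\|$. Thus $J$ is Lipschitz on $\mathcal K$ with constant $2q^2(\|Q\|+\|R\|)\operatorname{tr}V$, and a sufficiently small $\theta$ of polynomial bit length works. Since $\mathcal F_{\mathrm s}\subseteq\mathcal K$, both claims follow. ■

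*Definition 2.1:* A matrix $M$ is *isotropic* if $\Pi M\Pi$ is a multiple of $\Pi$. The data are *partly isotropic* if $Q$ and $R$ are both isotropic, or if $V$ is isotropic.

*Definition 2.2:* A ratio $\alpha$ is *achievable* on a class of instances if a polynomial-time algorithm, given a rational instance and a rational $\varepsilon>0$ in binary, returns feasible rational weights with cost at most $\alpha$ times the infimum plus $\varepsilon$.

*Remark 2.1:* In [1], feasibility is expressed by semistability of $W$, which also admits $W=I$. Our lower bounds on $J$ are proved on all of $\mathcal K$ or all of $\mathcal A$, so our results hold under either convention. The program in [1, Prop. 5.1] minimizes $x^{\mathrm T}(0)Z_qx(0)$ subject to $W\in\mathcal A$, $Z_k>0$, a null-space condition, and

$$Z_{k+1}=W^{\mathrm T}Z_kW+(I-W)^{\mathrm T}(Q+W^{\mathrm T}RW)(I-W).$$

All its constraints hold for $W=I$ and $Z_k\equiv\varepsilon I$, so its infimum is always zero. In contrast, $J^*\ge\operatorname{tr}QV>0$ whenever $Q>0$ and $V\ne0$.

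## III. A Convex Formulation with a Cost Guarantee

For partly isotropic data, define

$$(C_0,C_1)\triangleq\begin{cases}(aV,\ bV)&\text{if }\Pi Q\Pi=a\Pi\text{ and }\Pi R\Pi=b\Pi,\\ (v\Pi Q\Pi,\ v\Pi R\Pi)&\text{if }V=v\Pi.\end{cases}$$

Both matrices are positive semidefinite. With $s(u)\triangleq\sum_{t=0}^{q-1}u^t$, the cost of a symmetric $W\in\mathcal A$ is

$$J(W)=\operatorname{tr}C_0\,s(A^2)+\operatorname{tr}C_1A^2s(A^2). \tag{3}$$

We use the familiar device of replacing a finite horizon by a discount factor, here $\gamma\triangleq1-1/q$. The next lemma is a discrete version of [13, Lemma 7].

*Lemma 3.1:* For $0\le u\le1$, we have $1\le(1-\gamma u)s(u)\le\kappa$.

*Proof:* Since $1-\gamma u=(1-u)+u/q$,

$$(1-\gamma u)s(u)=1-u^q+\frac1q\sum_{t=1}^qu^t.$$

This is at least $1$ because $u^t\ge u^q$, and it equals $1$ at $u=0$ and $u=1$. Otherwise write $u=e^{-\mu/q}$ with $\mu>0$. The average is at most $\int_0^1e^{-\mu\tau}d\tau$, so the whole expression is at most $(1-e^{-\mu})(1+1/\mu)\le\kappa$. ■

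*Theorem 3.1:* Assume that the data are partly isotropic. The semidefinite program

$$\begin{aligned}\text{minimize }\ &\operatorname{tr}C_0+\operatorname{tr}(\gamma C_0+C_1)Z\\ \text{subject to }\ &W\in\mathcal K,\qquad\begin{bmatrix}Z&A&0\\A&I&A\\0&A&\gamma^{-1}I\end{bmatrix}\ge0\end{aligned} \tag{4}$$

attains its optimal value $\beta$, and every optimal $W$ satisfies

$$\beta\le J_{\mathrm s}^*\le J(W)\le\kappa\beta. \tag{5}$$

For such data, the ratio $\kappa$ is achievable for the symmetric problem on all connected graphs, and for the OFTDLA problem on trees.

*Proof:* For $W\in\mathcal K$ we have $I-\gamma A^2\ge I/q$. Two Schur complements show that the block inequality is equivalent to $Z\ge A^2(I-\gamma A^2)^{-1}$. Minimizing over $Z$ therefore leaves the continuous function

$$J_\gamma(W)=\operatorname{tr}C_0(I-\gamma A^2)^{-1}+\operatorname{tr}C_1A^2(I-\gamma A^2)^{-1}$$

on the compact set $\mathcal K$. Lemma 3.1, applied to the eigenvalues of $A^2$, gives

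$$(I-\gamma A^2)^{-1}\le s(A^2)\le\kappa(I-\gamma A^2)^{-1}.$$

The same inequalities hold after multiplication by $A$ on both sides. By (3), $J_\gamma\le J\le\kappa J_\gamma$ on $\mathcal K$. Together with Lemma 2.1, this proves (5).

Since $A^2(I-\gamma A^2)^{-1}\le qI$, adding the constraint $Z\le(q+2)I$ does not change $\beta$. Use the edge weights and the entries of $Z$ as coordinates. The feasible set then lies in a ball of radius $q^{O(1)}$ and contains a ball of radius $q^{-O(1)}$ around $(W_0,(q+1)I)$. The ellipsoid method [14] finds a feasible rational point with value at most $\beta+\varepsilon/4$ in polynomial time. Lemma 2.1 converts it into the required weights and gives the statement for trees. ■

When all the data are isotropic, there is no loss. The convexity behind this fact is known [6], [9], as is the SDP representability of such spectral functions [15]. We record an explicit formulation for completeness.

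*Proposition 3.1:* Let $\Pi Q\Pi=a\Pi$, $\Pi R\Pi=b\Pi$, and $V=v\Pi$. Then $J_{\mathrm s}^*$ is the minimum of

$$av(q-1)+av\sum_{t=1}^{q-1}\operatorname{tr}Y_{2t}+bv\sum_{t=1}^{q}\operatorname{tr}Y_{2t}$$

over $W\in\mathcal K$ and symmetric $Y_0,\dots,Y_{2q}$ with $Y_0=I$, $Y_1=A$, and $[Y_{i+j}]_{i,j=0}^q\ge0$.

*Proof:* The choice $Y_j=A^j$ is feasible and has value $J(W)$. Conversely, take any feasible point and a unit eigenvector $z$ of $A$ with eigenvalue $\lambda$. The numbers $m_j=z^{\mathrm T}Y_jz$ form a positive semidefinite Hankel matrix with $m_0=1$. Hence $m_2\ge\lambda^2$ and $m_{2t-2}m_{2t+2}\ge m_{2t}^2$, which imply $m_{2t}\ge\lambda^{2t}$. Summing over an orthonormal eigenbasis gives $\operatorname{tr}Y_{2t}\ge\operatorname{tr}A^{2t}$. ■

## IV. Sharpness of the Guarantee

In our reductions we may assume that $q$ is large, since instances of bounded size can be solved directly. We call a quantity *negligible* if its norm is at most $2^{-q}q^{O(1)}$, uniformly in the instance and the weights. If $\|B\|\le1$ and $B-B'$ is negligible, then telescoping shows that $B^t-B'^t$ is negligible for all $t\le q$.

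We first construct a two-dimensional system whose cost rises by almost the factor $\kappa$ when one parameter becomes large. For $\mu,h>0$ and real $D$, define

$$M_D\triangleq\begin{bmatrix}\mu&h\\h&D\end{bmatrix},\quad B_D\triangleq I-\frac{M_D}{2q},\quad\zeta\triangleq\begin{bmatrix}1+\mu\\h\end{bmatrix},\quad F_q(D)\triangleq\frac1q\sum_{t=1}^q\|B_D^t\zeta\|^2.$$

*Lemma 4.1:* For every $\varepsilon\in(0,1)$, there are positive rationals $\mu,h$ and $D_{\mathrm{hi}}>D_{\mathrm{lo}}\triangleq h^2/\mu$ such that, for all sufficiently large $q$,

$$F_q(D_{\mathrm{lo}})\le(1+\varepsilon)(1+\mu),\qquad \inf_{D\ge D_{\mathrm{hi}}}F_q(D)\ge(\kappa-\varepsilon)(1+\mu).$$

*Proof:* Let $\varphi_q(\nu)=q^{-1}\sum_{t=1}^q(1-\nu/(2q))^{2t}\ge0$. As $q\to\infty$, this converges to $\varphi(\nu)=\int_0^1e^{-\nu\tau}d\tau$, uniformly on bounded subsets of $[0,\infty)$. If $M_D$ has eigenvalues $\nu_1\le\nu_2$ and orthonormal eigenvectors $z_1,z_2$, then

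$$F_q(D)=\varphi_q(\nu_1)(z_1^{\mathrm T}\zeta)^2+\varphi_q(\nu_2)(z_2^{\mathrm T}\zeta)^2. \tag{6}$$

By (1), we can fix a rational $\mu$ with $(1+\mu)\varphi(\mu)>\kappa-\varepsilon/2$.

For $D=D_{\mathrm{lo}}$, we have $\nu_1=0$, $\nu_2=(\mu^2+h^2)/\mu$, and $z_1=(h,-\mu)^{\mathrm T}/\sqrt{h^2+\mu^2}$. Thus $(z_1^{\mathrm T}\zeta)^2=h^2/(h^2+\mu^2)\le1$. Since $\varphi(\nu)\le1/\nu$,

$$\lim_{q\to\infty}F_q(D_{\mathrm{lo}})\le1+\mu\,\frac{(1+\mu)^2+h^2}{\mu^2+h^2}.$$

Fix $h$ so large that the right side is less than $(1+\varepsilon)(1+\mu)$.

For $D\ge D_{\mathrm{lo}}$ we have $\nu_1\in[0,\mu]$. As $D\to\infty$, $\nu_1\to\mu$ and $z_1\to e_1$ up to sign, so $\varphi(\nu_1)(z_1^{\mathrm T}\zeta)^2\to\varphi(\mu)(1+\mu)^2$. Choose $D_{\mathrm{hi}}$ so that this quantity exceeds $(\kappa-\varepsilon/2)(1+\mu)$ for all $D\ge D_{\mathrm{hi}}$. The second bound follows by dropping the last term of (6) and using uniform convergence on $[0,\mu]$. ■

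A *cover* of a hypergraph is a set of vertices that meets every hyperedge. We use the following theorem of Dinur, Guruswami, Khot, and Regev.

*Lemma 4.2 ([16, Lemmas 4.2 and 4.3]):* For every $\delta>0$ there is an integer $k\ge3$ such that the following is NP-hard. Given a hypergraph with nonempty hyperedges of size at most $k$ and rational vertex weights $p_i\ge0$ summing to $1$, distinguish the case where some cover has weight at most $\delta$ from the case where every cover has weight at least $1-\delta$.

*Theorem 4.1:* Unless P = NP, no constant ratio smaller than $\kappa$ is achievable for the symmetric problem on connected graphs with $Q=0$, $R=I$, and arbitrary $V$.

*Proof:* Fix $\varepsilon\in(0,1)$ and the constants of Lemma 4.1. Apply Lemma 4.2 with $\delta=\varepsilon/\|\zeta\|^2\le\varepsilon$. Given a hypergraph, introduce an index $0$, two indices $i,i'$ for each vertex $i$, and an index $S$ for each hyperedge $S$. Let $r$ be the number of indices, and put $q=r^3$.

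*Step 1: Encoding the covering constraints.* Call an $r\times r$ matrix $X$ a *template* if it is block diagonal, with block $1$ at index $0$, block $B_{D_i}$ at $(i,i')$, and block $1-D_S/(2q)$ at $S$, where the real parameters satisfy

$$\sum_{i\in S}D_i-D_S=2kD_{\mathrm{hi}}\quad\text{for every }S. \tag{7}$$

All entries other than $X_{i'i'}$ and $X_{SS}$ thus have prescribed values. A symmetric $X$ is a template if and only if $u^{\mathrm T}Xw=c$ for each of the following triples $(u,w,c)$:

- $(e_0,e_0,1)$, and $(e_0,e_0+e_j,1)$ for every index $j\ne0$;
- $(e_0+e_j,\ e_0+e_l,\ 1+\chi)$ for every prescribed entry $X_{jl}=\chi$ with $j,l\ne0$;
- $(f_S+e_S,\ f_S-e_S,\ |S|-kD_{\mathrm{hi}}/q)$ for every $S$, where $f_S=e_0+\sum_{i\in S}e_{i'}$.

Indeed, the first two groups fix the prescribed entries, and the third is then equivalent to (7). List the triples as $(u_\ell,w_\ell,c_\ell)$, $\ell=1,\dots,N$, where $N=O(r^2)$. For large $q$, we have $1/2\le c_\ell\le k$ and $\|u_\ell\|^2,\|w_\ell\|^2\le k+2$.

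*Step 2: Turning each equation into a missing edge.* Let $Y$ be the $2N\times r$ matrix whose rows $2\ell-1$ and $2\ell$ are $u_\ell^{\mathrm T}/\sqrt q$ and $-w_\ell^{\mathrm T}/(c_\ell\sqrt q)$. For large $r$, we have $\|Y\|_{\mathrm F}^2\le5(k+2)N/q\le1/4$ and $4N+2r\le q$.

Put $E=(I/2-Y^{\mathrm T}Y)^{1/2}$. Form the $q\times r$ matrix $U$ by stacking $Y,-Y,E,-E$, and zero rows. Then $U^{\mathrm T}U=I$ and $U^{\mathrm T}\mathbf 1=0$. Let $\mathcal G$ be the complete graph with the $N$ disjoint edges $\{2\ell-1,2\ell\}$ removed. For symmetric $X$,

$$\big(\mathbf 1\mathbf 1^{\mathrm T}/q+UXU^{\mathrm T}\big)_{2\ell-1,2\ell}=\frac1q\Big(1-\frac{u_\ell^{\mathrm T}Xw_\ell}{c_\ell}\Big). \tag{8}$$

Define the orthogonal projector $P=\Pi-UU^{\mathrm T}$, the vectors $\zeta_i=(1+\mu)e_i+he_{i'}$, and

$$V=4^qP+\sum_ip_i\,U\zeta_i\zeta_i^{\mathrm T}U^{\mathrm T}.$$

With $Q=0$ and $R=I$, the cost is

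$$J(W)=\sum_{t=1}^q\Big(4^q\|A^tP\|_{\mathrm F}^2+\sum_ip_i\|A^tU\zeta_i\|^2\Big). \tag{9}$$

*Step 3: Some cover has weight at most $\delta$.* Set $D_i=2kD_{\mathrm{hi}}$ on this cover and $D_i=D_{\mathrm{lo}}$ elsewhere. Equation (7) gives $0\le D_S\le2k^2D_{\mathrm{hi}}$. The matrices $M_{D_i}$ are positive semidefinite and bounded independently of $q$. Hence the resulting template has $\|X\|\le1$ for large $q$.

By (8), $W=\mathbf 1\mathbf 1^{\mathrm T}/q+UXU^{\mathrm T}$ belongs to $\mathcal K$, and $AP=0$. Therefore

$$J_{\mathrm s}^*/q\le\sum_ip_iF_q(D_i)\le(1+\varepsilon)(1+\mu)+\delta\|\zeta\|^2\le(1+2\varepsilon)(1+\mu). \tag{10}$$

*Step 4: Every cover has weight at least $1-\delta$.* We claim that every $W\in\mathcal K$ satisfies

$$J(W)/q\ge(1-\varepsilon)(\kappa-\varepsilon)(1+\mu)-o(1). \tag{11}$$

We may assume that $J(W)\le2(1+\mu)q$. Then $AP$ is negligible by (9). The matrix $X=U^{\mathrm T}AU$ is a symmetric contraction, and

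$$A-UXU^{\mathrm T}=AP+PAUU^{\mathrm T}$$

is negligible. Since $W$ vanishes on the missing edges, (8) shows that $X$ satisfies all the equations of Step 1 with negligible error.

Obtain $X'$ from $X$ by resetting the prescribed entries to their prescribed values. The first two groups of equations show that $X-X'$ is negligible. The matrix $X'$ has the block form of a template. Its parameters $D_i,D_S$ are nonnegative because the diagonal entries of $X$ are at most $1$. By the third group of equations, they satisfy (7) with negligible error.

Hence $\sum_{i\in S}D_i\ge kD_{\mathrm{hi}}$ for every $S$. The set $\{i:D_i\ge D_{\mathrm{hi}}\}$ is thus a cover and has weight at least $1-\varepsilon$. Moreover, $A^t-UX'^tU^{\mathrm T}$ is negligible for $1\le t\le q$. Equation (9) now gives $J(W)/q\ge\sum_ip_iF_q(D_i)-o(1)$, and Lemma 4.1 yields (11).

*Step 5: Rational data.* Only $V$ may be irrational. Computing $U$ to polynomially many bits gives a rational $V'\ge0$ with $V'\mathbf 1=0$ and $\|V-V'\|\le q^{-2}$. This changes $J$ by at most $1$ on $\mathcal K$. The ratio of the bounds (11) and (10) tends to $\kappa$ as $q\to\infty$ and then $\varepsilon\to0$. Since $J$ can be evaluated exactly at rational weights, any achievable constant below $\kappa$ would distinguish the two cases of Lemma 4.2. ■

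## V. Hardness Without Isotropy or Without Symmetry

An instance of *positive one-in-three satisfiability* is a family of three-element subsets $S\subseteq\{1,\dots,n\}$, called clauses. It is *satisfiable* if some set of "true" variables meets every clause exactly once. Deciding this is NP-complete [17].

*Lemma 5.1:* Consider an unsatisfiable instance. Let $z_1,\dots,z_n\in\mathbb R$, $z_a,z_b\in[-1,1]$, and $0\le\eta\le1$ satisfy

$$\Big|\sum_{i\in S}z_i^t-2z_a^t-z_b^t\Big|\le\eta\quad\text{for all clauses }S\text{ and }t=1,\dots,4. \tag{12}$$

Then $|z_a-z_b|\le7\eta^{1/4}$.

*Proof:* The polynomial $f(z)=(z-z_a)^2(z-z_b)^2$ is nonnegative and vanishes at $z_a,z_b$. The absolute values of its coefficients sum to at most $16$. The expression in (12) is zero for $t=0$, so $\sum_{i\in S}f(z_i)\le16\eta$. Thus each $z_i$ that occurs in a clause is within $2\eta^{1/4}$ of $z_a$ or $z_b$.

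Declare $i$ true if $z_i$ is nearer to $z_b$. Some clause has $j\ne1$ true variables. For that clause, (12) with $t=1$ gives $|j-1|\,|z_b-z_a|\le\eta+6\eta^{1/4}$. ■

The next theorem shows that, for general data, it is NP-hard to improve appreciably on the guarantee obtained by leaving the values almost unchanged.

*Theorem 5.1:* Fix a rational $c>0$.

*i*) For the OFTDLA problem with $R\le cQ$, the ratio $(1+c)q$ is achievable.

*ii*) Unless P = NP, the ratio $(1-\varepsilon)(1+c)q$ is not achievable for any fixed $\varepsilon>0$, even when $\mathcal G$ is a path, $Q>0$, $R=cQ$, and the initial state is given.

*Proof:* *i*) We have $J(I)=q\operatorname{tr}(Q+R)V\le(1+c)q\operatorname{tr}QV$, while $J(W)\ge\operatorname{tr}QV$ for every $W\in\mathcal A$. Apply Lemma 2.1 to $I\in\mathcal K$.

*ii*) Given clauses on $n$ variables, take a path with $q=2n+7$ nodes. Split it into consecutive pairs labeled $1,\dots,n,a,b$, followed by one triple. Call the edges between these groups *links*.

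For $y=(y_1,\dots,y_n,y_a,y_b)$, let $Ty\in\mathbb R^q$ equal $(y_j,-y_j)$ on pair $j$ and $3y_a(1,0,-1)+y_b(1,-2,1)$ on the triple. Define

$$\mathcal S=\Big\{Ty:\ \sum_{i\in S}y_i=2y_a+y_b\text{ for every clause }S\Big\}.$$

Let $P$ be the orthogonal projector onto $\mathcal S^\perp$, and let $e_b$ be the coordinate vector of the first node of pair $b$. Set

$$x(0)=T\mathbf 1,\qquad Q=4^qP+e_be_b^{\mathrm T}+\frac{4^{-q}}{1+c}I,\qquad R=cQ.$$

These data are rational and computable in polynomial time. The initial state is $(1,-1)$ on each pair and $(4,-2,-2)$ on the triple, so its mean is zero. With $g_t=x(t)^{\mathrm T}Qx(t)$, the cost is $\sum_{t=0}^{q-1}g_t+c\sum_{t=1}^qg_t$. By Lemma 2.1, $J^*=\min_{\mathcal K}J$.

Suppose that the instance is satisfiable. Put $z_j=0$ for $j=b$ and for true variables, and $z_j=2/3$ for $j=a$ and for false variables. Assign weight $(1-z_j)/2$ to the edge of pair $j$, weight $1/3$ to both edges of the triple, and weight $0$ to the links. The resulting $W$ is symmetric and stochastic, so it lies in $\mathcal K$.

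On the triple, $(1,0,-1)$ and $(1,-2,1)$ are eigenvectors with eigenvalues $2/3$ and $0$. Hence $x(t)=T(z_j^t)_j\in\mathcal S$, and $e_b^{\mathrm T}x(t)=0$ for $t\ge1$. It follows that $J^*\le1+o(1)$.

Suppose that the instance is unsatisfiable, and let $W\in\mathcal K$ have $J(W)\le(1+c)q$. For $t=1,\dots,4$, we have $g_t\le q$, so $Px(t)$ is negligible. The sum of the entries to the left of a link vanishes on $\mathcal S$. In the first step, this sum changes by the weight of the link times the initial difference across it, which is $2$ or $5$. Hence every link weight is negligible.

Set the link weights to zero, adjusting the diagonal, and call the new trajectory $x'(t)$. Then $x(t)-x'(t)$ is negligible for $t\le q$. On pair $j$, $x'(t)$ equals $(z_j^t,-z_j^t)$, where $z_j=1-2w_j$ and $w_j$ is the weight of that pair. Testing $I-W\ge0$ on the indicator of one side of the edge gives $w_j\ge0$, and $\|W\|\le1$ gives $w_j\le1$. Thus $z_j\in[-1,1]$.

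The clause equations of $\mathcal S$ now give (12) with negligible $\eta$. Furthermore, the last coordinate of $Ty$ is $-3y_a+y_b$, while $x_q'(1)=-2$ because the last two initial values agree. Therefore $3z_a-z_b-2$ is negligible. By Lemma 5.1,

$$2|1-z_b|\le|3z_a-z_b-2|+3|z_a-z_b|\le2^{-q/4}q^{O(1)}.$$

Hence $g_t\ge(e_b^{\mathrm T}x(t))^2\ge1-o(1)$ uniformly for $t\le q$. This gives $J^*\ge(1-o(1))(1+c)q$, which is the required gap. ■

Next, we keep the cost matrices isotropic and allow nonsymmetric weights.

*Theorem 5.2:* Fix an integer $m\ge1$. Unless P = NP, the ratio $2^{q^m}$ is not achievable for the OFTDLA problem on connected graphs with $Q=0$, $R=I$, and arbitrary $V$.

*Proof:* Given clauses on $n$ variables, let $\mathcal I$ consist of the variables, two further indices $a,b$, and the clauses. For $z\in\mathbb R^n$ and a gain $K\ge1$, define a matrix $X(z)$ acting on $d\in\mathbb R^{\mathcal I}$ by

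$$(Xd)_i=z_id_i,\quad(Xd)_a=0,\quad(Xd)_b=\tfrac12d_b,\quad(Xd)_S=K\Big(\sum_{i\in S}d_i-2d_a-d_b\Big).$$

Let $\bar d$ be $0$ on the clauses and $1$ elsewhere. Then $d(t)=X(z)^t\bar d$ satisfies $d_S(1)=0$ and

$$d_S(t+1)=K\Big(\sum_{i\in S}z_i^t-2^{-t}\Big),\qquad t\ge1. \tag{13}$$

We build a network that simulates this system.

*Step 1: The graph.* Start with the nodes $\mathcal I\cup\{g,g'\}$. Each $p\in\mathcal I\cup\{g\}$ owns a label $p$, and each variable $i$ owns a second label $i'$. For each label $\ell$, add two *marker* nodes $\ell^+,\ell^-$, and put $\Delta_\ell=e_{\ell^+}-e_{\ell^-}$. Let $\nu$ be the number of nodes so far. Add a set $H$ of $2\nu$ further nodes, so that $q=3\nu$, and fix $h_0\in H$.

Make $\mathcal I\cup\{g,g'\}$ and $H$ cliques, and join each marker to the owner of its label. Join every node outside $H$ to every node of $H$, except that $h_0$ is joined to no node of $\mathcal I\cup\{g\}$. Set $\Gamma=2^{q^m}(4q^2+1)+1$ and $K=10^6\Gamma$.

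Define the vectors

$$\rho_H=\frac{\mathbf 1_H}{2\nu},\qquad\rho_g=e_{g'}+\Delta_g,\qquad\rho_{i'}=e_i-e_g+\Delta_{i'},$$

$$\rho_p=e_{g'}+\sum_{j\in\mathcal I}X(0)_{pj}(e_j-e_g)+\Delta_p,\qquad p\in\mathcal I.$$

Let $\mathcal R$ be the span of these vectors and $\mathbf 1$, and let $P$ be the orthogonal projector onto $\mathcal R^\perp$. The set $\mathcal A_0=\{W\in\mathcal A:WP=0\}$ consists of the matrices in $\mathcal A$ whose rows lie in $\mathcal R$.

*Step 2: The matrices in $\mathcal A_0$.* Let $W\in\mathcal A_0$. Write the row of a node $u\notin H$ as $\theta\mathbf 1+\theta_H\rho_H+\sum_\ell\theta_\ell\rho_\ell$. Its entries at $\ell^\pm$ are $\theta\pm\theta_\ell$.

Some label has both markers distinct from and nonadjacent to $u$, so $\theta=0$. Every label not owned by $u$ has at least one such marker, so its coefficient is zero. If $u\in\mathcal I\cup\{g\}$, the entry at $h_0$ gives $\theta_H=0$. Since rows sum to $1$, there is a $z\in\mathbb R^n$ such that the rows outside $H$ are:

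- $\rho_H$ for $g'$ and for every marker;
- $\rho_i+z_i\rho_{i'}$ for each variable $i$;
- $\rho_p$ for every other $p\in\mathcal I\cup\{g\}$.

Conversely, every $z$ gives a matrix $W(z)\in\mathcal A_0$. Use the rows above, give $h_0$ the row $\rho_H$, and give the other nodes of $H$ the common row that makes all column sums equal to $1$. This row lies in $\mathcal R$ and sums to $1$. It respects the graph because those nodes are adjacent to all others.

For $W\in\mathcal A_0$, all markers hold the same value from time $1$ onward. Whenever they do, the differences $d_p(t)=x_p(t)-x_g(t)$, $p\in\mathcal I$, satisfy $d(t+1)=X(z)d(t)$. Let $\bar x$ equal $\bar d$ on $\mathcal I$, $-(n+2)/(2\nu)$ on $H$, and $0$ elsewhere. Then $\mathbf 1^{\mathrm T}\bar x=0$, and the trajectory from $\bar x$ satisfies (13). Set

$$V=\bar x\bar x^{\mathrm T}+\delta\Pi+\Lambda P,\qquad\delta=q^{-1}(2Kq)^{-2q},$$

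where $\Lambda$ is chosen in Step 4.

*Step 3: Satisfiable instances.* Take $W=W(z)$, with $z_i=1/2$ for true variables and $z_i=0$ otherwise. Consider any trajectory with zero mean, and put $\sigma(t)=\rho_H^{\mathrm T}x(t)$. For $t\ge2$, the markers and $g'$ hold $\sigma(t-1)$, node $g$ holds $\sigma(t-2)$, and each $p\in\mathcal I$ holds $\sigma(t-2)+d_p(t)$. Since the values sum to zero,

$$|\sigma(t)|\le\frac12\max\{|\sigma(t-1)|,|\sigma(t-2)|\}+\frac1{2\nu}\Big|\sum_pd_p(t)\Big|. \tag{14}$$

The matrix $X(z)$ is triangular with diagonal entries in $\{0,1/2\}$. Hence $d(t)\to0$, and (14) gives $\sigma(t)\to0$. Node $h_0$ holds $\sigma(t-1)$, and the other nodes of $H$ hold $(2\nu\sigma(t)-\sigma(t-1))/(2\nu-1)$. Thus $x(t)\to0$, which shows that $W\in\mathcal F$.

On the trajectory from $\bar x$, all $d_S(t)$ vanish and all other $d_p(t)$ lie in $[0,1]$. Inequality (14) also holds at $t=1$ if we put $\sigma(-1)=0$. By induction, $|\sigma(t)|\le1$, so all node values lie in $[-2,2]$. The term $\bar x\bar x^{\mathrm T}$ of $V$ therefore contributes at most $4q^2$ to $J(W)$.

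All entries of $W$ have magnitude at most $2K$, so $\|A\|_{\mathrm F}\le2Kq$ and the term $\delta\Pi$ contributes at most $1$. The term $\Lambda P$ contributes nothing, because $AP=WP=0$. Hence $J^*\le4q^2+1$.

*Step 4: Unsatisfiable instances.* Suppose that $W\in\mathcal A$ has $J(W)\le\Gamma$. Then $\|A\|_{\mathrm F}^2\le\Gamma/\delta$ and $\|WP\|_{\mathrm F}^2\le\Gamma/\Lambda$.

The set $\mathcal A_0$ is the nonempty solution set of a rational linear system that has polynomial bit length and does not involve $\Lambda$. The pseudoinverse of this system has norm at most $2^{q^{O(1)}}$. Hence some $W'\in\mathcal A_0$ satisfies $\|W-W'\|\le2^{q^{O(1)}}\sqrt{\Gamma/\Lambda}$. The bound on $\|A\|_{\mathrm F}$ is also of size $2^{q^{O(1)}}$ and independent of $\Lambda$. We can therefore fix in advance a $\Lambda$ of polynomial bit length that ensures $\|(W^t-W'^t)\bar x\|\le1$ for $t\le5$.

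Let $z$ be the parameter vector of $W'$. Apply Lemma 5.1 with $z_a=0$, $z_b=1/2$, and $\eta=15^{-4}$. Since $7/15<1/2$, condition (12) fails for some clause $S$ and some $t\le4$. By (13), the trajectory of $W'$ from $\bar x$ has $|d_S(t+1)|>K/15^4>19\Gamma$. Thus $\|W'^{t+1}\bar x\|>13\Gamma$, and

$$J(W)\ge\|W^{t+1}\bar x\|^2>(13\Gamma-1)^2>\Gamma,$$

a contradiction.

An algorithm with ratio $2^{q^m}$, run with additive error $1$, therefore returns a cost at most $\Gamma$ exactly when the instance is satisfiable. ■

*Remark 5.1:* Proposition 5.1 of [1] assumes $Q>0$. Theorems 4.1 and 5.2 remain true with $Q=\omega I$, where $\omega>0$ is part of the input. This change does not decrease $J(W)$ and increases it by at most $\omega(\operatorname{tr}V+J(W))$. The choice $\omega=q^{-3}/(1+\operatorname{tr}V)$ therefore preserves both gaps, after replacing $4q^2+1$ by $4q^2+2$ in the definition of $\Gamma$.

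## VI. Concluding Remarks

For symmetric weights and partly isotropic data, the program (4) supplies a lower bound on the optimal cost and weights within the factor $\kappa$ of that bound. Unless P = NP, no polynomial-time method has a better constant on this class, and no constant is achievable if either assumption is removed.

The instances in Theorem 4.1 use dense graphs, a zero or small $Q$, and a matrix $V$ of large rank. We do not know whether $\kappa$ can be improved on trees, for $Q=R=I$, or for a single given initial state. We also leave open the complexity of the problem with nonsymmetric weights and fully isotropic data on graphs with cycles.
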